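# When Is Overlap Enough? Learning with Selective Labels from Decision-makers with Different Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classification with selective labels in the multiple decision-maker framework of Chen, Li and Mao (2025). That framework assumes overlap: almost every case could be labeled by somebody. We ask when this is enough to identify the classification risk. We show that it is enough when decision-makers maximize expected utility given the same private information, and their utilities fill an open set that is closed under becoming stricter. With three classes, this can hold even if everyone ranks the classes alike and nobody labels more than an arbitrarily small fraction of cases. Under a support condition, the utilities can be entirely unknown. We also give the sharp identified set when overlap fails. When overlap holds with a margin, we obtain polynomial learning rates, and a lower bound shows that the order of the exponent cannot be improved.

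## 1. Introduction

A bank sees repayment only on loans it approves, and a court sees misconduct only among defendants it releases. Chen, Li and Mao (2025), henceforth CLM, address this *selective label* problem by using the assigned decision-maker as an instrumental variable (IV). They identify the classification risk under a homogeneity condition called NUCEM, and they bound it otherwise.

Their motivation is that different decision-makers label different cases. They also assume *overlap*, which says that the labeled sets together cover the population. Their identification arguments do not use this assumption, and there is a reason. Each case goes to one decision-maker, so the data do not show whether two decision-makers label the same kinds of cases. Their labeled samples cannot be pooled without an unknown amount of double counting.

This suggests a question. **Can the data recover the union of the sets that the decision-makers would label, so that overlap alone identifies the risk?** We show that they can when decision-makers differ in their preferences over the classes. Two judges may agree that a violent offense is worse than a missed court date and disagree about how much worse. Disagreement of this kind reveals enough about the private information to remove the double counting.

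**Main Contributions.** Section 3 sets up the model. Section 4 proves exact identification, first when the range of preferences is known and then when it is not. Neither result needs NUCEM, monotonicity, a lenient decision-maker, or analytic extrapolation. Section 5 gives the sharp identified set without overlap, and a Hölder bound for finite or imperfect panels. Section 6 gives a learner with excess risk $N^{-\Theta(\gamma/\log(1/\rho))}$, where $\gamma$ is the margin of overlap and $\rho$ is the local diversity of preferences. For three classes and small $\rho$, this order is minimax optimal. Section 7 works through an example. Proofs are in the appendix.

**Notations.** We write $a^+=\max\{a,0\}$, $a^-=(-a)^+$, and $|\cdot|$ for the Euclidean norm. The probability simplex in $\mathbb R^K$ is $\Delta$, and $\mathbf 1$ is the vector of ones. Open sets, balls and densities in $\Delta$ are relative to its affine hull.

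## 2. Related Work

**Selective Label Problem.** Lakkaraju et al. (2017) evaluate algorithms on the cases of the most lenient judge. Arnold, Dobbie and Hull (2022) extrapolate to a judge who releases everyone. Without such devices one obtains bounds, as in Manski (1990), CLM, Song et al. (2024), and Liu, Molinari and Velez (2026). Rambachan (2024) tests whether a decision-maker maximizes expected utility with some private information. We assume this behavior, with information shared across decision-makers, and use it for identification.

**Identification with Multidimensional Selection.** Our selection rule is a random-coefficients rule, as in Gautier and Hoderlein (2011). The closest result is Theorem 3 of Gautier (2020), which identifies the outcome law when the instrument vector in the index is observed. It requires either full support or a quasi-analyticity condition; see also Gaillac and Gautier (2021). Here the corresponding vector is a utility vector of limited range, which may be unobserved, and we impose no analyticity. Lu (2016) recovers a distribution of posteriors from choices over a rich family of known payoffs. That marginal outcomes reveal preferences is the idea behind outcome tests (Arnold, Dobbie and Yang, 2018). Our value function also appears as a profit function in Hildenbrand (1981) and Henkin and Shananin (1990).

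**Tomography with Limited Data.** Lemma A.1 is a form of the local support theorem of Strichartz (1982). Lemma B.1 adapts the moment method used there and by Andersson and Boman (2014). Known stability estimates for recovering a function from such data are logarithmic (Caro, Dos Santos Ferreira and Ruiz, 2012), and this is unavoidable (Koch, Rüland and Salo, 2020). Our additions on this side are a Hölder estimate for the mean under overlap, a matching lower bound, and the treatment of unknown directions.

## 3. Problem Formulation

As in CLM, a case has a label $Y^\star\in[K]$, observed features $X$, and unobserved features $U$. It is assigned to a decision-maker $Z$, whose decision $D\in\{0,1\}$ reveals $Y^\star$ when $D=1$. The panel of decision-makers is finite or countable, and each has positive assignment probability.

**Assumption 3.1 (IV).** $Z\perp (U,Y^\star)\mid X$ and $D\perp Y^\star\mid (X,U,Z)$.

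Both conditions follow from the causal graph of CLM, and we maintain them throughout.

### 3.1. Learning under Selective Labels

We condition on $X=x$ and suppress $x$. Define the posterior vector
$$V=\big(\mathbb P(Y^\star=k\mid U)\big)_{k\in[K]}\in\Delta .$$
Let $\mu$ be its law and $\eta=\mathbb E V$. Predicting class $k$ has conditional excess risk $w_k=\max_p\eta_p-\eta_k$. Identifying $\eta$ at every $x$ therefore identifies the risk of every classifier.

Write $d_z(U)=\mathbb P(D=1\mid U,Z=z)$. Apart from the law of $Z$, the observed distribution consists of the vectors
$$q_z=\big(\mathbb P(D=1,Y^\star=k\mid Z=z)\big)_{k\in[K]}=\mathbb E[d_z(U)V].$$
A *model* specifies $U$, $V$ and the rules $d_z$. Primes denote the quantities of a second model. *Overlap* means that almost surely $d_z(U)>0$ for some $z$.

With their default prior bounds, the feasible region of CLM is
$$S=\{\eta'\in\Delta:\eta'_k\ge l_k\text{ for all }k\},\qquad l_k=\sup_z q_{zk},$$
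since their upper bounds follow from the lower ones. Overlap alone does not shrink it.

**Proposition 3.2.** *If every $l_k>0$, then each $\eta'\in S$ arises from a model that satisfies overlap and reproduces the data.*

### 3.2. Decision-makers with Different Preferences

A utility vector $c\in\mathbb R^K$ gives the gain $c_k$ from accepting, rather than rejecting, a case of class $k$. Decision-maker $z$ is **Bayesian** with utility $c_z\ne0$ if $d_z=1$ when $c_z\cdot V>0$ and $d_z=0$ when $c_z\cdot V<0$. Utilities may depend on $x$. Define
$$h(c)=\int (c\cdot v)^+\,d\mu(v),\qquad g(c)=\sup_z\,(c\cdot q_z)^+ .$$
Thus $h(c)$ is the best payoff attainable with the private information. The observable $g(c)$ is the best payoff from copying one decision-maker or rejecting everyone.

**Lemma 3.3.** *Always $g\le h$. If $z$ is Bayesian, then $h(c)\le c\cdot q_z+\|c-c_z\|_\infty$ for every $c$.*

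A **preference range** is a nonempty open set $\Omega\subset\mathbb R^K$ that is closed under becoming stricter: $c-t\mathbf 1\in\Omega$ whenever $c\in\Omega$ and $t\ge0$. The panel's **gap** on $\Omega$ is
$$\varepsilon=\sup_{c\in\Omega}\{h(c)-g(c)\},$$
and the panel is **efficient** on $\Omega$ if $\varepsilon=0$. By Lemma 3.3, it is efficient if the utilities of its Bayesian members are dense in $\Omega$. Its other members may behave arbitrarily.

The posteriors that some utility in $\Omega$ accepts form the set
$$A(\Omega)=\{v\in\Delta: c\cdot v>0\text{ for some }c\in\Omega\},$$
which we abbreviate to $A$.

## 4. Exact Identification of Classification Risk

**Known Preference Range.** Suppose first that the analyst knows $\Omega$, but not who holds which utility.

**Theorem 4.1.** *Suppose the panel is efficient on $\Omega$ and $\mu(A)=1$. Then every model that is efficient on $\Omega$ and reproduces the data has $\mu'=\mu$, and hence $\eta'=\eta$. For an efficient panel of Bayesian decision-makers with utilities in $\Omega$, the condition $\mu(A)=1$ is equivalent to overlap.*

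Varying strictness reveals the law of $c\cdot V$ among the cases that $c$ accepts. Tilting $c$ then reveals the whole law of $V$ among those cases. Since decisions depend on a case through $V$, these laws can be merged without double counting.

**Unknown Preferences.** If all decision-makers are Bayesian, the data also reveal the relevant part of $\Omega$.

**Theorem 4.2 (Overlap Is Enough).** *Suppose all decision-makers are Bayesian, their utilities form a dense subset of some preference range, and overlap holds. Suppose the support of $\mu$ is the closure of a connected open set. Then every model with Bayesian decision-makers that reproduces the data has $\eta'=\eta$.*

The competing model may have any utilities and any law of $V$. It need not satisfy overlap.

If $K=2$, $\mu$ is atomless, and everyone ranks the classes alike, the labeled sets are nested. Overlap then forces some labeling rates to approach one, and the theorem gives nothing new. A third class changes this.

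**Example 1 (Nobody Is Lenient).** Let $K=3$. Let $n(\omega)$, $\omega\in I$, be the open arc of unit vectors orthogonal to $\mathbf 1$ with $n_1>n_2>n_3$. Fix a small $\kappa>0$ and put $R_0=1/5$. Let $\mu$ be uniform on
$$\{\mathbf 1/3+R\,n(\omega):\ \omega\in I,\ R_0\le R\le(1+\kappa)R_0\}.$$
Take utilities forming a dense subset of
$$\Omega=\{\lambda(n(\omega)-t\mathbf 1):\ \lambda>0,\ \omega\in I,\ t>(1-\kappa)R_0\}.$$
Everyone ranks the classes alike, and Theorem 4.2 identifies $\eta$. A decision-maker accepts only angles within $\arccos\frac{1-\kappa}{1+\kappa}$ of their own, so every labeling rate is $O(\sqrt\kappa)$. As $\kappa\to0$, the region $S$ therefore expands to the whole simplex.

Both requirements on a preference range matter.

**Proposition 4.3.** *For $K=3$, Theorem 4.1 fails if either openness or closure under becoming stricter is dropped. Even the Bayes class can then be unidentified.*

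## 5. Partial Identification of Classification Risk

**When Overlap Fails.** The only remaining ambiguity concerns the cases that nobody would label. Put $B=\Delta\setminus A$, $s=\mu(B)$ and $\eta^A=\int_A v\,d\mu$.

**Theorem 5.1 (Sharp Identified Set).** *Among efficient panels of Bayesian decision-makers with utilities in $\Omega$, the quantities $s$ and $\eta^A$ are identified. If $s>0$, the identified set for $\eta$ is exactly $\eta^A+sB$. The worst-case conditional excess risk of predicting $k$ is therefore*
$$\max_p\Big\{\eta^A_p-\eta^A_k+s\max_{v\in B}(v_p-v_k)\Big\}.$$

**When the Panel Is Imperfect.** A finite panel usually has a positive gap, so $h$ is known only approximately. For a nonempty set $\Gamma$ of central utilities, define
$$\Omega(\Gamma,\rho)=\{c+u-t\mathbf 1:\ c\in\Gamma,\ \|u\|_\infty<\rho,\ t\ge0\}.$$
Unless stated otherwise, $\Gamma$ lies in the Euclidean unit ball, $0<\gamma\le1$ and $0<\rho\le\gamma/3$. Put
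$$s_\gamma=\mu\Big\{v:\sup_{c\in\Gamma}c\cdot v<\gamma\Big\},\qquad \theta=\frac{\gamma}{36\log(24K/\rho)} .$$
The condition $s_\gamma=0$ is overlap with margin $\gamma$.

**Theorem 5.2 (Hölder Stability).** *For any two laws $\mu,\mu'$ on $\Delta$ with $|h-h'|\le\xi$ on $\Omega(\Gamma,\rho)$,*
$$\|\eta-\eta'\|_1\le 2s_\gamma+12(18/\gamma)^K\,\xi^{\theta}.$$

Neither law needs any regularity, and $s_\gamma$ refers only to $\mu$. In particular, two models with the same data and gaps at most $\varepsilon$ satisfy the bound with $\xi=\varepsilon$. Discrete private information gives a better rate.

**Proposition 5.3.** *Let $\Omega$ be any preference range, and let $\mu$ have finite support contained in $A$. There is a constant $C=C(\mu,\Omega)$ such that $\|\eta-\eta'\|_1\le C\sup_\Omega|h-h'|$ for every law $\mu'$.*

## 6. Cost-sensitive Learning

### 6.1. Weights Estimation

Let the panel have $J$ members. Take nonnegative estimates $\hat q_z$, for example from regressions on $X$, and put $\delta=\max_z\|\hat q_z-q_z\|_1$.

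> **Algorithm 1** (at each $x$)
>
> 1. *If the range is known*, choose a law $\mu'$ minimizing $\sup_{c\in\Omega}|h'(c)-\max_z(c\cdot\hat q_z)^+|$.
> 2. *If it is unknown*, choose a model with Bayesian decision-makers minimizing $\max_z\|q'_z-\hat q_z\|_1$.
> 3. Let $\hat\eta$ be the mean of $\mu'$. Return the weights $\hat w_k=\max_p\hat\eta_p-\hat\eta_k$ and a class $\hat k$ minimizing them.

The weights can also be passed to the cost-sensitive procedure of CLM. Step 1 is convex and becomes a linear program after discretization. We make no computational claim for Step 2.

**Theorem 6.1.** *Let $\varepsilon$ be the panel's gap on $\Omega(\Gamma,\rho)$.*

1. *With the range known,*
$$w_{\hat k}\le 2s_\gamma+12(18/\gamma)^K(2\varepsilon+8\delta)^\theta .$$
2. *Suppose all decision-makers are Bayesian and $s_\gamma=0$. Suppose $\mu$ has convex support and a density bounded away from zero on it. With the range unknown,*
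$$w_{\hat k}\le C(\varepsilon+\delta)^{\theta/(8K)},$$
*where $C$ depends on $\mu,\Gamma,\gamma,\rho$ and not on the panel.*

Averaging over $X$ bounds the excess classification risk.

For a rate in the sample size $N$, let $X$ be constant, $K\ge3$ and $s_\gamma=0$. Take $J\asymp\sqrt N$ Bayesian decision-makers with equal caseloads, whose utilities form an $O(J^{-1/K})$-net of the part of $\Omega(\Gamma,\rho)$ with $t\le2$. Lemma 3.3 gives $\varepsilon=O(J^{-1/K})$. For empirical frequencies, Hoeffding's inequality gives $\mathbb E\delta=O(\sqrt{J\log J/N})$. Part 1 and Jensen's inequality then yield
$$\mathbb E\,w_{\hat k}=O\big(N^{-\theta/(2K)}\big).\tag{1}$$

### 6.2. A Matching Lower Bound

**Theorem 6.2.** *Let $K=3$, let $X$ be constant, and let*
$$\Gamma=\{(3,-1,-4)/6,\ (2,-1,-2)/3\},\qquad \gamma\le 1/2400,\qquad \rho\le\gamma^2/36 .$$
*Fix any panel of Bayesian decision-makers with utilities in $\Omega(\Gamma,\rho)$, and any assignment of $N\ge2$ cases. For every learner, even one that knows all the utilities, there is a law $\mu$ with $s_\gamma=0$ such that*
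$$\mathbb E\,w_{\hat k}\ \ge\ \frac{c_0\gamma^3}{\log N}\,N^{-4800\gamma/\log(1/\rho)},$$
*where $c_0>0$ is universal.*

In this setting the exponent in (1) is at least $\gamma/(432\log(1/\rho))$. The minimax exponent under the best panel is therefore $\gamma/\log(1/\rho)$, up to universal constant factors.

## 7. Numeric Example

Let the classes be no offense, a minor offense and a violent offense. Let $V=(0.4,0.6,0)$ with probability $0.6$, and $V=(0.5,0,0.5)$ otherwise. Two judges have utilities $c_1=(2,-1,-4)$ and $c_2=(7,-5,-6)$. The first releases only the first type, and the second only the second. Hence
$$q_1=(0.24,0.36,0),\qquad q_2=(0.20,0,0.20).$$
These two judges are efficient on $\Omega(\{c_1,c_2\},0.1)$, because each utility there accepts at most one type. So Theorem 4.1 applies with $J=2$.

| Method | Population quantity | Prediction | Excess risk |
|---|---|---|---|
| CLM, point mode (NUCEM fails) | covariance ratio $(0.2,\,1.8,\,-1)$ | class 2 | 0.08 |
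| CLM, partial mode | weights $(0.32,\,0.08,\,0.36)$ | class 2 | 0.08 |
| Algorithm 1, known range | $\hat\eta=(0.44,\,0.36,\,0.20)$ | class 1 | 0 |

By Proposition 5.3, Algorithm 1 estimates $\eta$ here at rate $N^{-1/2}$.

## 8. Conclusion

Differences in preferences over a multiclass label can reveal the union of the decision-makers' labeled sets. Overlap then identifies the classification risk even when every decision-maker is strict.

The assumptions are substantive. The Bayesian decision-makers must share their information, hold correct beliefs, and care about the outcome only through the recorded class. The worst-case exponents are also small, and Theorem 6.2 shows that this is intrinsic. We have not determined their exact constants, or the optimal rate when the range is unknown.

## A. Supplements for Point Identification

For a finite signed measure $\nu$ on $\Delta$, write $h_\nu(c)=\int(c\cdot v)^+d\nu$. The regret of decision-maker $z$ under utility $c$ is
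$$\operatorname{Reg}_z(c):=h(c)-c\cdot q_z=\mathbb E\big[(1-d_z)(c\cdot V)^++d_z(c\cdot V)^-\big].\tag{2}$$

**Proof of Proposition 3.2.** Take $U=Y^\star\sim\eta'$ and $d_z(k)=q_{zk}/\eta'_k$. This reproduces the data. Overlap holds because every $l_k>0$. ∎

**Proof of Lemma 3.3.** Both $h$ and the right side of (2) are nonnegative, so $g\le h$. If $z$ is Bayesian, the integrand in (2) vanishes unless $(c\cdot V)(c_z\cdot V)\le0$. In that case it is at most $|c\cdot V|\le|(c-c_z)\cdot V|\le\|c-c_z\|_\infty$. ∎

**Lemma A.1.** *If $h_\nu=0$ on a preference range $\Omega$, then $\nu$ vanishes on $A(\Omega)$.*

*Proof.* Since $\mathbf 1\cdot v=1$, for $n\ge2$ we have
$$F_n(c):=\int\big((c\cdot v)^+\big)^n d\nu=n(n-1)\int_0^\infty t^{n-2}\,h_\nu(c-t\mathbf 1)\,dt.\tag{3}$$
So every $F_n$ vanishes on the open set $\Omega$. For a multi-index $\alpha$ of order $j$, apply $\partial^\alpha$ to $F_{j+2}$. This gives $\int v^\alpha((c\cdot v)^+)^2d\nu=0$ for $c\in\Omega$. Polynomials are dense in $C(\Delta)$, so $\nu$ vanishes on $\{c\cdot v>0\}$. Countably many such sets cover $A(\Omega)$. ∎

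**Proof of Theorem 4.1.** On $\Omega$ we have $h=g=g'=h'$. Lemma A.1 gives $\mu'=\mu$ on $A$, and $\mu(A)=1$ gives $\mu'=\mu$.

Now suppose all decision-makers are Bayesian with utilities in $\Omega$. If $v\notin A$ and $c\in\Omega$, then $(c+t\mathbf 1)\cdot v\le0$ for small $t>0$, so $c\cdot v<0$. Nobody labels such a case, and therefore overlap implies $\mu(A)=1$.

Conversely, suppose $\mu(A)=1$ and the event $E=\{d_z(U)=0\text{ for all }z\}$ has positive probability. Some $c\in\Omega$ then has $\mathbb E[\mathbb I_E(c\cdot V)^+]>0$. This quantity bounds $h(c)$ and every $\operatorname{Reg}_z(c)$ from below, which contradicts efficiency. ∎

**Proof of Theorem 4.2.** Let $\Omega$ be the true range, and let $O$ be the connected open set whose closure is the support. The true panel is efficient on $\Omega$, and $\mu(A)=1$.

Suppose some $c\in\Omega$ is nonnegative on $O$. For small $t>0$, a decision-maker with utility near $c+t\mathbf 1$ labels every case, so $\eta'=q_z=\eta$. We may therefore assume that each $c\in\Omega$ with $h(c)>0$ takes both signs on $O$. By connectedness it vanishes somewhere in $O$.

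*Step 1: recovering utilities.* Take $z$ with $h(c_z)>0$, and let $c'$ be its utility in the second model. Then $g(c')\le h'(c')=c'\cdot q_z$. For small $a>0$ the vector $b=c_z+ac'$ lies in $\Omega$. Since $g$ is sublinear,
$$h(b)=g(b)\le g(c_z)+a\,g(c')\le b\cdot q_z .$$
Thus $\operatorname{Reg}_z(b)=\operatorname{Reg}_z(c_z)=0$. By (2), $(b\cdot v)(c_z\cdot v)\ge0$ for $\mu$-almost every $v$. By continuity and homogeneity this holds on the open cone over $O$.

That cone meets the hyperplane $c_z^\perp$, so $b$ vanishes on an open subset of the hyperplane. Hence $c'=\lambda c_z$ for some $\lambda\ne0$. Since $c'\cdot q_z\ge0$ and $c_z\cdot q_z>0$, we have $\lambda>0$. Therefore $h'(c_z)=c_z\cdot q_z=h(c_z)$. By density and continuity, $h'=h$ on $\Omega\cap\{h>0\}$.

*Step 2: recovering $\mu$.* The set
$$\Omega_1=\{c-t\mathbf 1: c\in\Omega,\ h(c)>0,\ t\ge0\}$$
is a preference range. Along each of its rays, $h$ and $h'$ are continuous, nonnegative and nonincreasing in $t$. They agree until $h$ reaches zero, so they agree throughout. Lemma A.1 gives $\mu'=\mu$ on $A(\Omega_1)$.

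The set $A(\Omega)\setminus A(\Omega_1)$ is covered by countably many sets $\{c\cdot v>0\}$ with $h(c)=0$, each of which is $\mu$-null. So $\mu(A(\Omega_1))=1$ and $\mu'=\mu$. ∎

Proposition 4.3 is proved at the end of Appendix C.

## B. Supplements for Partial Identification

**Proof of Theorem 5.1.** Lemma A.1 identifies $\mu$ on $A$. Since $B$ is compact and convex, every compatible mean lies in $\eta^A+sB$. Conversely, fix $v\in B$ and replace $V$ by $v$ on the event $\{V\in B\}$. Every utility in $\Omega$ strictly rejects these cases before and after the change. The data, Bayesian behavior and efficiency are all preserved, and the new mean is $\eta^A+sv$. ∎

### B.1. Two Lemmas

**Lemma B.1.** *Let $c\in\mathbb R^K$, $\rho>0$, $n\ge2$ and $R\ge\max\{1,\|c\|_\infty+\rho\}$. There is a function $\chi_c:\Delta\to[0,1]$, equal to $1$ where $c\cdot v>\rho$, with the following property. If $|h_\nu|\le\xi$ on $\Omega(\{c\},\rho)$, then every monomial $v^\alpha$ of degree $n$ satisfies*
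$$\Big|\int v^\alpha\chi_c\,d\nu\Big|\le(4R/\rho)^n\xi .$$

*Proof.* Let $W$ have independent coordinates, each a sum of $n$ independent uniform variables on $[-\rho/n,\rho/n]$. Let $\psi$ be its density, and set $\chi_c(v)=\mathbb P((c+W)\cdot v>0)$.

Placing each derivative on a different uniform factor shows that $\partial^\alpha\psi$ is a measure on $[-\rho,\rho]^K$ of total variation at most $(n/\rho)^n$. The weak derivative $\partial_c^\alpha((c\cdot v)^+)^n$ equals $n!\,v^\alpha\,\mathbb I\{c\cdot v>0\}$. Integration by parts gives
$$n!\int v^\alpha\chi_c\,d\nu=(-1)^n\int F_n(c+u)\,\partial^\alpha\psi(du).$$
In (3), only $t\le R$ contributes at these points, so $|F_n(c+u)|\le nR^{n-1}\xi$. The claim follows from $n^n/n!\le e^n$ and $n\le(4/e)^n$. ∎

**Lemma B.2.** *Let $\nu=\mu-\mu'$ and let $\phi:\Delta\to[0,1]$ be measurable. Then*
$$\|\eta-\eta'\|_1\le2\Big\|\int v\phi\,d\nu\Big\|_1+2\int(1-\phi)\,d\mu .$$

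*Proof.* Put $E=\|\int v\phi\,d\nu\|_1$. The triangle inequality bounds the left side by $E+\int(1-\phi)d\mu+\int(1-\phi)d\mu'$. The last integral equals $\int(1-\phi)d\mu+\int\phi\,d\nu$, and $|\int\phi\,d\nu|\le E$. ∎

### B.2. Stability

**Proof of Theorem 5.2.** We construct a function $\phi$ for Lemma B.2. It suffices to treat $\xi>0$. Let $r=\gamma/3$, let $m\ge1$ be an integer, and put $n=4m+1$.

*Step 1: a polynomial kernel.* With $T_m$ the Chebyshev polynomial, define on $\mathbb R^K$
$$\Phi(y)=T_m\Big(1+\frac{r^2-|y|^2}{9}\Big)^2,\qquad I=\int_{|y|\le3}\Phi .$$
Then $\Phi\le1$ for $r\le|y|\le3$, and $\Phi\ge1$ for $|y|\le r$. For $|y|\le r/2$, the inequality $T_m(1+a)\ge\frac12(1+\sqrt{2a})^m$ gives
$$\Phi(y)\ge\tfrac14(1+r/\sqrt6)^{2m}\ge\tfrac14e^{2mr/3}.$$
Comparing volumes of balls,
$$I^{-1}\int_{r\le|y|\le3}\Phi\le4(6/r)^Ke^{-2mr/3},\qquad I^{-1}\operatorname{vol}\{|y|\le2\}\le(2/r)^K.\tag{4}$$

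*Step 2: the function $\phi$.* The function $M(y)=\sup_{c\in\Gamma}c\cdot y$ is 1-Lipschitz. Let $G=\{y:|y|\le2,\ M(y)>2r\}$. For $y\in G$, let $c(y)$ be the first element of a fixed dense sequence in $\Gamma$ with $c(y)\cdot y>2r$. Define
$$\phi(v)=I^{-1}\int_G\Phi(v-y)\,\chi_{c(y)}(v)\,dy\in[0,1].$$
If $M(v)\ge\gamma$ and $|y-v|<r$, then $y\in G$ and $c(y)\cdot v>r\ge\rho$, so $\chi_{c(y)}(v)=1$. By (4),
$$\int(1-\phi)\,d\mu\le s_\gamma+4(6/r)^Ke^{-2mr/3}.\tag{5}$$

*Step 3: its moments.* Fix $|y|\le2$. On $\Delta$ we have $v-y=\sum_jv_j(e_j-y)$. The argument of $T_m$ in $\Phi(v-y)$ is therefore a quadratic form in $v$ whose matrix entries have modulus at most $3$.

The absolute coefficients of $T_m^2$ sum to at most $9^m$. Homogenizing with powers of $\sum_jv_j=1$ writes $\Phi(v-y)$ as a form of degree $4m$, whose absolute coefficients sum to at most $9^m(3K^2)^{2m}=(3K)^{4m}$. Lemma B.1 with $R=2$, together with (4), gives
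$$\Big\|\int v\phi\,d\nu\Big\|_1\le(2/r)^K(24K/\rho)^{n}\xi.\tag{6}$$

*Step 4: the degree.* Put $\Lambda=\log(24K/\rho)$. If $\xi>e^{-8\Lambda}$, the claimed bound exceeds $2$ and is trivial. Otherwise take $m=\lfloor\log(1/\xi)/(8\Lambda)\rfloor\ge1$. Then $n\le5m$, and
$$(24K/\rho)^n\xi\le\xi^{3/8}\le\xi^\theta,\qquad e^{-2mr/3}\le e^{2/9}\xi^\theta .$$
Insert (5) and (6) into Lemma B.2 and use $8e^{2/9}<10$. ∎

**Proof of Proposition 5.3.** Let the atoms be $v^1,\dots,v^r$. For $i\ne j$ and odd $m$, take an affine function $\ell$ with $\ell(v^j)=0$ and $\ell(v^i)=\sin(\pi/2m)$. For large $m$ we can arrange $|\ell|\le1$ on $\Delta$. Then $T_m(\ell)^2$ lies in $[0,1]$ on $\Delta$, equals $1$ at $v^i$, and vanishes at $v^j$.

Let $Q_i$ be the product of these polynomials over $j\ne i$, and put $P_i=Q_i\prod_{j<i}(1-Q_j)$. On $\Delta$ we have $P_i\ge0$ and $\sum_iP_i\le1$, and $P_i(v^i)=1$.

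Choose $c^i\in\Omega$ and $\rho>0$ with $c^i\cdot v^i>\rho$ and $\Omega(\{c^i\},\rho)\subset\Omega$. Fix $n\ge2$ exceeding the degrees of all the $P_i$. Then $\phi=\sum_iP_i\chi_{c^i}$ lies in $[0,1]$ and equals $1$ at every atom. After homogenizing, Lemma B.1 bounds $\|\int v\phi\,d\nu\|_1$ by a constant times $\sup_\Omega|h_\nu|$. Apply Lemma B.2. ∎

## C. Supplements for Cost-sensitive Learning

### C.1. Upper Bounds

**Proof of Theorem 6.1.** Both minima in Algorithm 1 are attained, by weak compactness and after normalizing utilities to unit length. Since $w_{\hat k}\le\|\hat\eta-\eta\|_1$, it suffices to bound the latter.

*Part 1.* Put $\hat g(c)=\max_z(c\cdot\hat q_z)^+$. A point of $\Omega(\Gamma,\rho)$ with $t\ge2$ has negative coordinates, so $\hat g=h=0$ there. At the other points $\|c\|_\infty\le4$, so $|\hat g-h|\le\varepsilon+4\delta$. The minimizer therefore satisfies $|h'-h|\le2\varepsilon+8\delta$, and Theorem 5.2 applies.

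*Part 2.* Write $\Omega=\Omega(\Gamma,\rho)$, let $L$ be the support of $\mu$, and take any $\xi>\varepsilon+2\delta$. The fitted model has $\max_z\|q_z'-q_z\|_1\le\xi$. We may assume $\xi$ is small. Implied constants depend only on $\mu,\Gamma,\gamma,\rho$.

Suppose some $c\in\Omega$ is strictly positive on $L$. Some $z$ has $\operatorname{Reg}_z(c)\le2\xi$, and by (2) this decision-maker rejects only a fraction $O(\xi)$ of cases. Both $\eta$ and $\hat\eta$ are then within $O(\xi)$ of $q_z$. So assume $\min_Lc\cdot v\le0$ for all $c\in\Omega$.

Let $\Gamma_1=\{c\in\Gamma:\max_Lc\cdot v\ge\gamma/2\}$. The condition $s_\gamma=0$ still holds for $\Gamma_1$. Put $\Omega_1=\Omega(\Gamma_1,\rho/2)$ and $\tau=\xi^{1/(4K)}$. Each $c\in\Omega_1$ has $c+(\rho/2)\mathbf 1\in\Omega$, so $\min_Lc\cdot v\le-\rho/2$. We will show that $|h'-h|\lesssim\tau$ on $\Omega_1$.

*Step 1: two small regrets.* Fix $c\in\Omega_1$ with $h(c)\ge\tau$, and choose $z$ with $\operatorname{Reg}_z(c)\le2\xi$. Let $c'$ be its fitted utility, with $|c'|=1$. Then
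$$g(c')\le h'(c')+\xi=c'\cdot q_z'+\xi\le c'\cdot q_z+2\xi .$$
The vector $b=c+(\rho/2)c'$ lies in $\Omega$, so
$$h(b)\le g(c)+(\rho/2)g(c')+\xi\le b\cdot q_z+4\xi .$$
Adding the two regrets and using (2),
$$\int_{\{(b\cdot v)(c\cdot v)<0\}}\min\{|b\cdot v|,|c\cdot v|\}\,d\mu\le6\xi.\tag{7}$$

*Step 2: $c'$ is nearly parallel to $c$.* Write $c'=\lambda c+u$ with $u\perp c$, and suppose $u\neq0$. There are $v_\pm\in L$ with $\pm c\cdot v_\pm\ge\tau$. Fix a ball in $L$ with center $o$. The segment from $o$ to one of $v_\pm$ meets $c^\perp$ at a point $p$ that gives $o$ weight $\gtrsim\tau$. By convexity, $L$ contains a ball of radius $\gtrsim\tau$ about $p$.

For a small constant $\kappa_1$, rescale the two points $p\pm\kappa_1\tau u/|u|$ to have coordinate sum one. Both lie in $c^\perp$, at distance $\gtrsim\tau$ from the complement of $L$. At one of them, say $p_1$,
$$|b\cdot p_1|=(\rho/2)|u\cdot p_1|\gtrsim\tau|u| .$$
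Suppose $b\cdot p_1>0$; the other case is symmetric. For a smaller constant $\kappa_2$, the point $p_2=p_1+\kappa_2\tau|u|(v_--p_1)$ satisfies $b\cdot p_2\gtrsim\tau|u|$ and $-c\cdot p_2\gtrsim\tau^2|u|$.

So $L$ contains a ball of radius $\gtrsim\tau^2|u|$ about $p_2$ on which the two forms have opposite signs and moduli $\gtrsim\tau^2|u|$. This ball has dimension $K-1$, and the density is bounded below. Hence (7) gives $(\tau^2|u|)^K\lesssim\xi$, that is, $|u|\lesssim\tau^2$.

*Step 3: comparing values.* For small $\xi$ we now have $|\lambda|\gtrsim1$. Also
$$0\le c'\cdot q'_z\le\lambda\,c\cdot q_z+|u|+\xi,\qquad c\cdot q_z\ge\tau/2,$$
which forces $\lambda>0$. Apply Lemma 3.3 in the fitted model with the utility $c'/\lambda$. This gives
$$h(c)-6\xi\le c\cdot q'_z\le h'(c)\le c\cdot q'_z+|u|/\lambda\le h(c)+O(\tau).$$

It remains to treat $c\in\Omega_1$ with $h(c)<\tau$. Write $c=\bar c-t\mathbf 1$, where $\bar c$ is within $\rho/2$ of $\Gamma_1$ in the sup norm. Then $\max_L\bar c\cdot v\ge\gamma/3$, so by compactness $h(\bar c)\gtrsim1$. Some $t'\in[0,t]$ therefore has $h(\bar c-t'\mathbf 1)=\tau$. Monotonicity gives $0\le h'(c)\le h'(\bar c-t'\mathbf 1)\lesssim\tau$.

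Thus $|h'-h|\lesssim\tau$ on $\Omega_1$. Theorem 5.2 for $(\Gamma_1,\rho/2)$ has exponent at least $\theta/2$, so $\|\hat\eta-\eta\|_1\lesssim\xi^{\theta/(8K)}$. ∎

### C.2. Lower Bounds

**Proof of Theorem 6.2.** We construct two laws with different Bayes classes and nearly identical data.

Call the elements of $\Gamma$ $c^1$ and $c^2$, in the order listed. Use the affine coordinates $y_i=100\,c^i\cdot v$. Then
$$v_1-v_2=0.06(y_2-y_1),\qquad v_3=0.2-0.036y_1+0.024y_2 .$$
The square $[-1,1]^2$ lies in $\Delta$, and $v_3<\min\{v_1,v_2\}$ on it. Put $a=100\gamma\le1/24$ and $\lambda=1-12a$. Fix $m\ge1$ and let $n=2m$.

*Step 1: matching moments.* Let $r(\omega)=|1-\lambda e^{i\omega}|/4\in[3a,1/2]$. Define a signed measure $\beta$ by
$$\int\varphi\,d\beta=\frac{3a}{2\pi}\int_0^{2\pi}\varphi(r(\omega))\frac{\cos m\omega}{r(\omega)}\,d\omega .$$
Its total variation is at most $1$. For $j<m$, the function $r^{2j}$ is a trigonometric polynomial of degree less than $m$. So the odd moments of $\beta$ of order below $n$ vanish.

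The coefficients $b_j=\binom{2j}{j}4^{-j}$ of $(1-\zeta)^{-1/2}$ are positive, and $b_m\ge1/(2\sqrt m)$. The mass of $\beta$ is therefore
$$\kappa=12a\sum_{j\ge0}b_jb_{j+m}\lambda^{2j+m}\ge\frac{6a\lambda^m}{\sqrt m}.\tag{8}$$

Let $\beta_+$ be $\beta$ convolved with $n$ uniform laws on $[-a/n,a/n]$, and let $\beta_-$ be its reflection in the origin. Their moments agree through order $n$. The measure $\beta_+$ is supported in $[2a,\frac12+a]$, and its density $f$ satisfies
$$\|f^{(j)}\|_\infty\le(n/a)^{j+1},\qquad 0\le j<n.\tag{9}$$

*Step 2: the two laws.* Put
$$\sigma=\beta_-\otimes\beta_++\beta_+\otimes\beta_--\beta_+\otimes\beta_+ .$$
Let $\nu$ be the translate of $\sigma$ by $(0,a)$ minus its translate by $(a,0)$. Then $\nu$ has mass zero and total variation at most $6$. It changes sign when the coordinates are swapped, and $\int(y_2-y_1)d\nu=2a\kappa^2$.

With $\nu^\pm$ its Jordan parts, let $\mu_\pm$ be $\nu^\pm/3$ completed to a probability measure by a multiple of the uniform law on $[\frac14,\frac12]^2$. These laws have densities, they are mirror images, and $\mu_+-\mu_-=\nu/3$. Both are supported where $\max\{y_1,y_2\}\ge a$, so both have $s_\gamma=0$. Their means satisfy
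$$\eta_1-\eta_2=\pm a\kappa^2/50.\tag{10}$$
Their Bayes classes therefore differ, and a wrong prediction costs at least $a\kappa^2/50$.

*Step 3: the data are close.* Consider a utility $c^1+u-t\mathbf 1$; the case of $c^2$ is symmetric. The affine function $100\,u\cdot v$ has modulus at most $100\rho<a$ on the square, so its slopes are at most $100\rho$ in modulus. Cases with $y_1\le-a$ are rejected. The acceptance region has the form $\{y_1>t'+sy_2\}$ with $|s|\le200\rho$.

After removing the part with $y_1\le-a$, each translate of $\sigma$ is a product of a translate of $\beta_+$ in $y_1$ and a translate of $\beta_--\beta_+$ in $y_2$. Keep the name $f$ for the translated density. Write $v_k=\ell(y_1)+\ell_2y_2$ with $\ell$ affine, where $|\ell|,|\ell'|,|\ell_2|\le1$ on the square. Integrating $v_k$ over the accepted values of $y_1$ gives
$$G(y_2)=G_0(t'+sy_2)+\ell_2y_2\,G_1(t'+sy_2),$$
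where $G_0(\cdot)=\int_\cdot^\infty\ell f$ and $G_1(\cdot)=\int_\cdot^\infty f$.

By (9), $\|G_0^{(n)}\|_\infty\le2(n/a)^n$ and $\|G_1^{(n)}\|_\infty\le(n/a)^n$. By Taylor's theorem, $G$ differs on $[-1,1]$ from a polynomial of degree at most $n$ by at most
$$3\frac{(n|s|/a)^n}{n!}\le3(6\rho/\gamma)^{2m}\le3\rho^m .$$
The $y_2$ factor annihilates that polynomial and has total variation at most $2$. Summing over the two translates and dividing by $3$, each $q_{zk}$ differs between $\mu_+$ and $\mu_-$ by at most $4\rho^m$. The two laws of one observation are thus within $12\rho^m$ in total variation.

*Step 4: testing.* Take $m=\lceil\log(24N)/\log(1/\rho)\rceil$. The two sample laws are within $1/2$ in total variation, so every learner errs with probability at least $1/4$ under one of them. By (8) and (10), its expected excess risk there is at least $36a^3\lambda^{2m}/(200m)$. Finally,
$$\lambda^{2m}\ge e^{-48am}\ge e^{-2}(24N)^{-4800\gamma/\log(1/\rho)}.$$
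Since $4800\gamma\le2$ and $m=O(\log N)$, the claim follows. ∎

**Proof of Proposition 4.3.** Use the laws $\mu_\pm$ above with $m=1$. Take Bayesian decision-makers whose utilities form a dense subset of
$$\{c^i-t\mathbf 1: i=1,2,\ t\ge0\}\qquad\text{or}\qquad\{c^i+u: i=1,2,\ \|u\|_\infty<\rho\}.$$
The first set is closed under becoming stricter, and the second is open. In both cases the panel is efficient on the set, and overlap holds under both laws.

For the first set, $s=0$ in Step 3. For the second, the whole support of $f$ is accepted. Either way $G$ is affine on $[-1,1]$, so the $y_2$ factor annihilates it and the two laws produce identical data. By (10), their Bayes classes differ. ∎
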